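\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\mathrm{e}}
\newcommand{\V}{\mathcal V}

\begin{document}

\title{Polynomial-Time Interpolation of Randomly Perturbed Band-Limited
Signals from Samples at Unknown Grid Positions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows how to recover a periodic band-limited signal, up to a shift, from an ordered list of its samples on an $N$-point grid when the positions of these samples are unknown. The signal must contain a Gaussian in-band component, which may be polynomially small and is independent of the positions. If the sampling rate exceeds the Nyquist rate by a fixed margin in every window of $O(\log N)$ grid points, we recover all the positions with high probability in polynomial time, from samples accurate to $O(\log N)$ bits. Apart from the margin, this rate condition is needed for stable recovery even with known positions. For independent losses and a Gaussian signal with flat spectrum on a fixed fraction of the frequencies, the cost falls to $N(\log N)^{O(1)}$. Finally, if the samples have polynomially many exact bits, then for any positions $P+2$ samples of a signal with $P\geq2$ Fourier coefficients suffice for polynomial-time recovery, whereas $P+1$ do not in general. The main tool is a local version of the erasure polynomial.
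\end{abstract}

\section{Introduction}

A sampled signal often loses part of its samples before it is processed. If it is band-limited and the receiver knows which samples are absent, then the receiver faces the missing samples problem, for which there are efficient direct solutions. The method of Marvasti et al.\ \cite{Marvasti} uses a recursion derived from the erasure polynomial. Selva \cite{Selva} multiplied the signal by this polynomial and wrote its logarithm as a convolution, and so reduced the cost on an $N$-point grid to $O(N\log N)$. Both methods begin with the list of lost positions. This list is not available if the samples carry no time stamps and are dropped without notice. In coding terms, the DFT code then suffers deletions instead of erasures.

The problem with unknown grid positions was studied by Marziliano and Vetterli \cite{MV}. They solved it by exhaustive search, whose cost is exponential if a fixed fraction of the samples is lost, and they also tested descent heuristics. Later work on band-limited signals has considered continuous positions, using local optimization \cite{Browning}, a known distribution of the positions with a growing oversampling factor \cite{Kumar}, or parametric constraints \cite{Elhami}. The problem is also an instance of unlabeled sensing. There, uniqueness is known for random or generic measurement matrices \cite{UHV,TP}, and alternating minimization has been proposed for ordered samples \cite{HC}. Lattice reduction solves noiseless shuffled problems with Gaussian matrices in polynomial time \cite{AHSS,HSS}. These results do not cover the Fourier matrix. Nor do the Reed--Solomon deletion codes in \cite{CST}, whose evaluation points are specially chosen. We know of no earlier polynomial-time method with a recovery guarantee for the problem in \cite{MV} near the Nyquist rate, even without noise.

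The purpose of this paper is to provide such methods for signals with a small random component. There are three results.
\begin{itemize}
\item If the Nyquist rate is exceeded by a fixed margin in each window of length $O(\log N)$, then the positions can be found in polynomial time despite inverse-polynomial noise (Theorem \ref{th:1}). The positions are otherwise arbitrary.
\item For independent losses above the Nyquist rate, and flat Gaussian spectra of width proportional to $N$, the cost is that of the FFT up to a power of $\log N$ (Theorem \ref{th:2}).
\item With much more accurate samples, no condition on the positions is needed, and two samples beyond the number of coefficients suffice (Theorem \ref{th:3}).
\end{itemize}

The first method predicts the signal at the next grid point and compares the prediction with the next unassigned sample. Prediction from past uniform samples is classical \cite{Brown}. We extend it to irregular samples by applying the two devices of \cite{Selva} in a short window. This leaves only polynomially many candidates for the positions. We then show that different positions produce subspaces of samples that are polynomially far apart, through a quantitative form of the cross-ratio argument known for generalized Reed--Solomon codes \cite{SS}. A small part of the signal's randomness then rules out all wrong candidates.

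The paper is organized as follows. Sec.\ \ref{sec:prob} states the problem. Secs.\ \ref{sec:pred} and \ref{sec:sep} contain the prediction and separation results. The three theorems are proved in Secs.\ \ref{sec:main} to \ref{sec:lll}, and Sec.\ \ref{sec:ex} examines their hypotheses through examples.

\subsection{Notation and basic concepts}

We use the following conventions:
\begin{itemize}
\item $I_N\equiv\{0,\ldots,N-1\}$, $j$ is the imaginary unit, and $\omega\equiv\e^{j2\pi/N}$. Distinct powers of $\omega$ are at least $4/N$ apart. Logarithms are natural.
\item For integers $p_1$ and $2\leq P<N$, $\V$ is the space of signals
\[
f(t)=\sum_{p=p_1}^{p_1+P-1}F_p\,\e^{j2\pi pt/N}.
\]
The index $p$ always runs over this band, and $\rho\equiv P/N$ is the Nyquist rate.
\item $\|f\|\equiv\sum_p|F_p|$. Thus $|f(t)|\leq\|f\|\leq N\max_{n\in I_N}|f(n)|$.
\item A flop is an exact arithmetic operation, comparison, modulus, or complex exponential.
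\item $\mathbf G=(G_p)$ is a zero-mean vector with jointly Gaussian real and imaginary parts and $\mathrm E\{\mathbf G\mathbf G^H\}=\mathbf I$. It may be circular, or conjugate-symmetric if the signals are real.
\end{itemize}

For a nonzero vector $\lambda$, the real or the imaginary part of $\sum_p\lambda_pG_p$ has variance at least $\|\lambda\|_2^2/2$. Bounding its density gives, for any $u\in\mathbb C$ and $\tau>0$,
\begin{equation}\label{eq:ball}
\Pr\Big\{\Big|u+\sum_p\lambda_pG_p\Big|\leq\tau\Big\}
\leq\frac{2\tau}{\|\lambda\|_2}.
\end{equation}

\section{The missing samples problem with unknown positions}
\label{sec:prob}

Let $s\in\V$. We are given $N$, $P$, $p_1$ and numbers $y_m$ such that
\[
|y_m-s(x_m)|\leq\sigma,\quad m\in I_M,
\]
where $x_0<x_1<\cdots<x_{M-1}$ are unknown elements of $I_N$. A common shift of the signal and the positions cannot be detected, so we set $x_0=0$. We call such a sequence $x$ a \emph{pattern}, and extend it by $x_{m+M}=x_m+N$ and $y_{m+M}=y_m$. The objective is to find $x$, after which $s$ can be interpolated in the usual ways.

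Some signals, like the zero signal, say nothing about $x$. We therefore assume, as in smoothed analysis \cite{ST}, that the coefficients of $s$ are
\begin{equation}\label{eq:model}
S_p=S_p^\circ+\gamma G_p,\quad\sum_p|S_p^\circ|\leq1,\quad0<\gamma\leq1.
\end{equation}
The $S_p^\circ$ and the pattern are arbitrary, but are fixed before $\mathbf G$ is drawn. The noise may depend on everything. A shift preserves this class of models, so setting $x_0=0$ loses no generality.

Fix a margin $0<\varepsilon<1$. For an integer $\ell\geq1$, a pattern is \emph{$\ell$-dense} if every block of $\ell$ consecutive integers contains at least $(\rho+\varepsilon)\ell$ of its positions. In that case $x_{m+1}-x_m\leq\ell$ and, by averaging, $M\geq P+\varepsilon N$. We write
\[
\Lambda\equiv\e^{\ell}.
\]
In Secs.\ \ref{sec:pred} to \ref{sec:fast}, constants depend only on $\varepsilon$ unless stated otherwise. Whenever a pattern is assumed $\ell$-dense, we also assume
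\begin{equation}\label{eq:range}
\log N\leq\ell\leq N/C
\end{equation}
for a sufficiently large constant $C$. So $N$ is large and $N\leq\Lambda$. The case of main interest is $\ell=O(\log N)$, in which powers of $\Lambda$ are polynomial in $N$.

\section{Prediction using local erasure polynomials}
\label{sec:pred}

The following lemma predicts a sample from the irregular samples preceding it.

\begin{lemma}\label{lem:pred}
For each $a>0$ there are integers $A,b\geq3$, depending only on $\varepsilon$ and $a$, with the following property for all integers $\ell\geq1$ and $n$. Divide the window $\{n-A\ell+1,\ldots,n\}$ into $A$ blocks of length $\ell$. Let $X$ be a subset of the window containing $n$ and at least $(\rho+\varepsilon)\ell$ points of each block. Then weights $w_k$, $k\in X\setminus\{n\}$, can be computed in $O(\ell^2)$ flops such that
\begin{equation}\label{eq:tone}
\sum_k|w_k|\leq\Lambda^b,\qquad
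\Big|\omega^{pn}-\sum_kw_k\omega^{pk}\Big|\leq\Lambda^{-a}
\end{equation}
for all $p$ in the band.
\end{lemma}

Consequently, if $f\in\V$ and $|v_k-f(k)|\leq\delta$ on $X\setminus\{n\}$, then
\begin{equation}\label{eq:pred}
\Big|f(n)-\sum_kw_kv_k\Big|\leq\Lambda^{-a}\|f\|+\Lambda^b\delta.
\end{equation}
For an $\ell$-dense pattern this applies at every integer $n$, with $X$ formed by $n$ and the positions in the window.

\begin{proof}[Proof of Lemma \ref{lem:pred}]
Let $K=A\ell$. Keep exactly $\lceil(\rho+\varepsilon)\ell\rceil$ points of $X$ in each block, including $n$ in the last one, and let $E$ be the rest of the window. Define the erasure polynomial of period $K$,
\[
\phi(t)\equiv\prod_{k\in E}(\e^{j2\pi t/K}-\e^{j2\pi k/K}).
\]
Since $E$ has the same number of points in each block,
\begin{equation}\label{eq:flat}
A^{-8\ell}\leq|\phi(k)|\leq A^{8\ell}
\end{equation}
at all points $k\notin E$ of the window. This is proved in Ap.\ \ref{ap:flat}. The degree of $\phi$ is $|E|\leq(1-\rho-\varepsilon)K<K$. So, by the size-$K$ DFT, the moduli of its coefficients add up to at most $KA^{8\ell}\leq A^{9\ell}$.

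Let $\theta_1=2\pi p_1/N$. All angular frequencies of $\e^{j2\pi pt/N}\phi(t)$ lie in $[\theta_1,\theta_1+2\pi(1-\varepsilon)]$. We construct a causal filter that rejects this interval. The arc $\{\e^{-j\theta}:0\leq\theta\leq2\pi(1-\varepsilon)\}$ has connected complement. By Runge's theorem, there is a polynomial $R$ with $|1/z-R(z)|\leq1/\e$ on it. Put $U(z)=1-zR(z)$ and let $d$ be its degree. Both depend only on $\varepsilon$. Define
\[
Q(z)=\sum_{i=0}^{K-1}Q_iz^i\equiv U(\e^{j\theta_1}z)^r,
\quad r\equiv\Big\lfloor\frac{K-1}{d}\Big\rfloor.
\]
Then $Q_0=1$, and $|Q(\e^{-j\theta})|\leq\e^{-r}$ on the above interval. Hence
\[
\Big|\sum_{i=0}^{K-1}Q_i\,\phi(n-i)\,\omega^{p(n-i)}\Big|
\leq A^{9\ell}\e^{-r}.
\]

Set $w_{n-i}=-Q_i\phi(n-i)/\phi(n)$ for $1\leq i<K$. These weights vanish outside $X$, and computing them takes $O(K^2)$ flops. By (\ref{eq:flat}), the error in (\ref{eq:tone}) is at most $A^{17\ell}\e^{-r}$. Since $r\geq(A/d-1)\ell$, it suffices to choose $A$ with $A/d-1\geq a+17\log A$. Finally, $\sum|w_k|\leq A^{16\ell}u^r$, where $u$ is the sum of the moduli of the coefficients of $U$. This is at most $\Lambda^b$ for a suitable $b$.
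\end{proof}

A first consequence is stability. Take $a=2$ and $v_k=0$ in (\ref{eq:pred}), and maximize over $n$. For an $\ell$-dense pattern we get $\|f\|\leq\Lambda^{-1}\|f\|+\Lambda^{b+1}\max_m|f(x_m)|$. So there is a constant $c_1$ such that
\begin{equation}\label{eq:stab}
\|f\|\leq\Lambda^{c_1}\max_m|f(x_m)|,\quad f\in\V.
\end{equation}

\section{Separation between sampling patterns}
\label{sec:sep}

Let $z_m\equiv\omega^{x_m}$, and let $B\subset I_M$ have $P$ elements. For $k\in B$, let $f_k\in\V$ be the signal equal to one at $x_k$ and to zero at the other positions indexed by $B$. Its remaining samples are
\begin{equation}\label{eq:lag}
L_{ik}\equiv f_k(x_i)=\Big(\frac{z_i}{z_k}\Big)^{p_1}
\prod_{m\in B\setminus\{k\}}\frac{z_i-z_m}{z_k-z_m},
\end{equation}
for $i\in I_M\setminus B$. This is $1/(z_i-z_k)$ times a nonzero factor depending on $i$ and another depending on $k$. Therefore
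\begin{equation}\label{eq:cross}
\frac{L_{ik}L_{i'k'}}{L_{ik'}L_{i'k}}=\chi(z_i,z_{i'};z_k,z_{k'}),
\end{equation}
where $\chi$ is the cross-ratio
\[
\chi(u_1,u_2;u_3,u_4)\equiv
\frac{(u_1-u_4)(u_2-u_3)}{(u_1-u_3)(u_2-u_4)}.
\]
A tilde will mark the same quantities for a second pattern $\tilde x$, with the same $M$ and $B$.

\begin{lemma}\label{lem:rigid}
There is an absolute constant $c_0$ such that, for any two patterns with $M\geq P+2$ and any $B$, the inequalities $|\tilde L_{ik}/L_{ik}-1|\leq N^{-c_0}$ for all $i\notin B$, $k\in B$ imply $\tilde x=x$.
\end{lemma}

\begin{proof}
Call a quantity \emph{small} if its modulus is at most $N^{O(1)-c_0}$, where the implied constant is absolute. By (\ref{eq:cross}), the cross-ratios of the two patterns differ by small amounts whenever the first two indices lie outside $B$ and the last two in $B$. We also have
\begin{multline*}
\chi(u,u_2;u_3,u_4)-\chi(u',u_2;u_3,u_4)\\
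=\frac{(u-u')(u_4-u_3)(u_2-u_3)}{(u-u_3)(u'-u_3)(u_2-u_4)}.
\end{multline*}
Thus, for points on the unit circle with the three fixed ones at least $1/N$ apart, a small change in $\chi$ implies a small change in its first argument. The same holds for the third argument, because $\chi$ is unchanged if the two pairs are swapped.

Fix distinct $k_1,k_2\in B$ and distinct $i_1,i_2\notin B$. Let $\mu$ be the M\"obius map sending $\tilde z_m$ to $z_m$ for $m=k_1,k_2,i_1$. Both triples have the same cyclic order, so
\[
\mu(z)=\e^{j\vartheta}\frac{z-\zeta}{1-\bar\zeta z},\quad|\zeta|<1.
\]
Put $\xi_m=\mu(\tilde z_m)$, and recall that $\mu$ preserves cross-ratios. The indices $(i,i_1;k_1,k_2)$ show that $\xi_i-z_i$ is small for each $i\notin B$. Next, for $k\in B\setminus\{k_1\}$, both
\[
\chi(\xi_{i_2},z_{i_1};\xi_k,z_{k_1})\quad\text{and}\quad
\chi(\xi_{i_2},z_{i_1};z_k,z_{k_1})
\]
differ from $\chi(z_{i_2},z_{i_1};z_k,z_{k_1})$ by a small amount. So $\xi_k-z_k$ is small too.

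It remains to show that $\mu$ is nearly the identity. On the unit circle,
\[
|\mu(u)-\mu(v)|=\frac{(1-|\zeta|^2)\,|u-v|}{|u-\zeta|\,|v-\zeta|}.
\]
Replacing every $z_m$ by $\xi_m$ in the modulus of (\ref{eq:lag}) changes fewer than $2N$ factors, each by a small relative amount. By the last identity, the result is
\[
|\tilde L_{ik}|\,
\Big(\frac{|\tilde z_k-\zeta|}{|\tilde z_i-\zeta|}\Big)^{P-1}.
\]
Since $|\tilde L_{ik}/L_{ik}|-1$ is small and $P\geq2$, the ratio in parentheses differs from one by a small amount, for all $i\notin B$ and $k\in B$. Hence the numbers $|\tilde z_m-\zeta|^2$ have small differences, i.e., $\mathrm{Re}\{\bar\zeta(\tilde z_m-\tilde z_{m'})\}$ is small for all $m,m'$. Three distinct powers of $\omega$ span a triangle of area at least $16/N^3$. Solving two of these linear equations shows that $\zeta$ is small.

Thus $z_m-\e^{j\vartheta}\tilde z_m$ is small for all $m$. Since $z_0=\tilde z_0=1$, so is $z_m-\tilde z_m$. For large $c_0$ its modulus is below $4/N$, and it must be zero.
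\end{proof}

For a dense pattern, this lemma yields a parity check that distinguishes it from any given competitor.

\begin{lemma}\label{lem:check}
There is a constant $c_2$ with the following property. If $x$ is $\ell$-dense and $\tilde x\neq x$ has the same length $M$, then there are numbers $h_m$ with $\sum_m|h_m|=1$ such that
\begin{gather*}
\sum_mh_mf(\tilde x_m)=0\quad\text{for all }f\in\V,\\
\Big|\sum_mh_m\omega^{px_m}\Big|\geq\Lambda^{-c_2}
\quad\text{for some }p\text{ in the band}.
\end{gather*}
\end{lemma}

\begin{proof}
We have $M\geq P+2$ by (\ref{eq:range}). As in \cite{Knuth}, choose $B$ to maximize the modulus of the determinant of $(z_k^p)_{k\in B,\,p}$. Cramer's rule gives $|L_{ik}|\leq1$, and then (\ref{eq:stab}) gives $\|f_k\|\leq\Lambda^{c_1}$.

Let us bound every $|L_{ik}|$ from below. Interpolating the tone of index $p_1$ shows that $\sum_{k'}|L_{ik'}|\geq1$. So row $i$ has an entry with $|L_{ik'}|\geq1/N$. Next, apply (\ref{eq:pred}) to $f_k$ at $n=x_k$, with $a=c_1+1$ and zero data. The window is shorter than $N$, and so
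\[
1\leq\Lambda^{-1}+\Lambda^b\max_{i'}|L_{i'k}|.
\]
Thus column $k$ has an entry with $|L_{i'k}|\geq\Lambda^{-b-1}$. The cross-ratio in (\ref{eq:cross}) has modulus at least $N^{-2}$, and $|L_{i'k'}|\leq1$. It follows that
\begin{equation}\label{eq:low}
|L_{ik}|\geq\Lambda^{-b-4}.
\end{equation}

Put $H_i=1+\sum_k|\tilde L_{ik}|$ and $\eta=\Lambda^{-b-c_0-6}$. Suppose that $|L_{ik}-\tilde L_{ik}|\leq\eta H_i$ for all $i$ and $k$. Then $H_i\leq1+P+P\eta H_i$, so $H_i\leq2N$. By (\ref{eq:low}), the hypothesis of Lemma \ref{lem:rigid} holds, contradicting $\tilde x\neq x$.

Hence $|L_{ik}-\tilde L_{ik}|>\eta H_i$ for some $i$ and $k$. Set $h_i=1/H_i$, $h_m=-\tilde L_{im}/H_i$ for $m\in B$, and $h_m=0$ otherwise. The first claim is Lagrange's formula for $\tilde x$. Also, $|\sum_mh_mf_k(x_m)|>\eta$. Expanding $f_k$ into tones gives the second claim, with $\Lambda^{-c_2}=\eta\Lambda^{-c_1}$.
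\end{proof}

\section{Proposed method for oversampled signals}
\label{sec:main}

We can now state the main result.

\begin{theorem}\label{th:1}
For each $0<\varepsilon<1$ there are a constant $C$ and a deterministic method, with input $N,P,p_1,\ell$ and $y$, for which the following holds. Let $\log N\leq\ell\leq N/C$, let $x$ be $\ell$-dense, and let $s$ follow (\ref{eq:model}) with $\gamma\geq\e^{-\ell}$. With probability at least $1-7\e^{-\ell}$, for every noise of level $\sigma\leq\e^{-C\ell}$, the method returns $x$ exactly and a signal $f\in\V$ with $\|f-s\|\leq\e^{-\ell}$. It uses at most $\e^{C\ell}$ flops.
\end{theorem}

For $\ell=O(\log N)$ the cost is polynomial, and the samples need only $O(\log N)$ bits. An $\ell$-dense pattern is also dense for any multiple of $\ell$, so $\gamma$ may be any fixed negative power of $N$.

To describe the method, call $f\in\V$ \emph{regular} if
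\[
\|f\|\leq\Lambda^3\quad\text{and}\quad|f(n)-f(n')|\geq\Lambda^{-5}
\]
for all integers with $0<|n-n'|<\ell$. Say that a pattern $\tilde x$ \emph{fits} the data $v_0,\ldots,v_{M-1}$ within $\delta$ if it is $\ell$-dense and some regular $f$ satisfies $|f(\tilde x_m)-v_m|\leq\delta$ for all $m$. From now on, $A$ and $b$ are the constants of Lemma \ref{lem:pred} for $a=9$, and
\begin{gather*}
K\equiv A\ell,\qquad\delta_1\equiv\Lambda^{-b-6},\\
\gamma_2\equiv\delta_1\Lambda^{-3},\qquad
\delta_2\equiv\gamma_2\Lambda^{-A-c_2-1}.
\end{gather*}
The method performs the following steps for each subset of $I_K$ containing $0$, and stops at the first acceptance.
\begin{enumerate}
\item Assign the first samples, in order, to the points of this subset.
\item For $n=K,K+1,\ldots,N-1$, while unassigned samples remain, predict the value at $n$ from the assigned ones using Lemma \ref{lem:pred}. Assign the next sample to $n$ if it differs from the prediction by less than $\Lambda^{-5}/2$. Discard the subset if the lemma's hypothesis ever fails, or if the result is not an $\ell$-dense pattern $\tilde x$ of length $M$.
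\item Using $\tilde x$, predict the values at all $n\in I_N$, now with a constant $a'$ such that $\Lambda^{4-a'}\leq\delta_2/4$. Compute their FFT and delete the coefficients outside the band. This defines $f\in\V$.
\item Evaluate $f$ with an inverse FFT. Accept $(\tilde x,f)$ if $f$ is regular and $|f(\tilde x_m)-y_m|\leq\delta_2$ for all $m$.
\end{enumerate}
Each subset costs $O(N\ell^2)$ flops, and there are at most $2^K\leq\Lambda^A$ subsets. This gives the stated complexity.

\begin{proof}[Proof of Theorem \ref{th:1}]
We begin with a deterministic fact. Let $\tilde x$ fit arbitrary data $v$ within $\delta_1$, with regular signal $f$. Then steps 1 and 2, run on $v$ from the positions of $\tilde x$ in $I_K$, reproduce $\tilde x$.

To see this, assume that all decisions before $n$ agree with $\tilde x$, and let $v_m$ be the next sample. By (\ref{eq:pred}), the prediction is within $2\Lambda^{-6}$ of $f(n)$. If $\tilde x_m=n$, it is therefore within $3\Lambda^{-6}$ of $v_m$. Otherwise $0<\tilde x_m-n<\ell$, and by regularity its distance from $v_m$ is at least $\Lambda^{-5}-3\Lambda^{-6}$. Since $\Lambda>6$, the decision at $n$ agrees with $\tilde x$ in both cases. In particular,
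\begin{equation}\label{eq:list}
\text{at most $\Lambda^A$ patterns fit any given $v$ within $\delta_1$.}
\end{equation}

Next, we show that the true pattern is accepted. By Markov's inequality, $\sum_p|G_p|\leq\Lambda^2$ except with probability $1/\Lambda$, and then $\|s\|\leq\Lambda^3/2$. For $d\not\equiv0\pmod N$,
\[
|1-\omega^{p_1d}|+|1-\omega^{(p_1+1)d}|\geq|1-\omega^d|\geq4/N.
\]
So (\ref{eq:ball}) applies to each difference $s(n)-s(n')$, for distinct $n,n'\in I_N$, with $\|\lambda\|_2\geq2\gamma/N$. Summing over the pairs, all these differences exceed $2\Lambda^{-5}$ in modulus except with probability $1/\Lambda$.

Assume both bounds. Then $s$ is regular, and if $\sigma\leq\delta_1$ the correct subset leads to $x$ in step 2. Let $b'$ be the constant of Lemma \ref{lem:pred} for $a'$. By (\ref{eq:pred}), the signal in step 3 satisfies
\[
\|f-s\|\leq N(\Lambda^{3-a'}+\Lambda^{b'}\sigma)\leq\delta_2/2
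\]
if $C$ is large enough. We may also assume $\sigma\leq\delta_2/2$. Then $f$ is regular and step 4 accepts it.

It remains to exclude wrong patterns. There are too many for a direct union bound, and the short list produced by the method depends on $\mathbf G$. We avoid this dependence by splitting the random component. Realize it as
\[
\gamma\mathbf G=\gamma_1\mathbf G^{(1)}+\gamma_2\mathbf G^{(2)},
\quad\gamma_1^2+\gamma_2^2=\gamma^2,
\]
with independent copies $\mathbf G^{(1)}$ and $\mathbf G^{(2)}$. Write $s=s_1+s_2$, where $s_2$ has coefficients $\gamma_2\mathbf G^{(2)}$. Except with probability $1/\Lambda$, we have $\|s_2\|\leq\delta_1/\Lambda$.

Let $\mathcal L$ be the set of patterns that fit the data $s_1(x_m)$ within $\delta_1$. It is independent of $\mathbf G^{(2)}$, and it has at most $\Lambda^A$ elements by (\ref{eq:list}). For each $\tilde x\in\mathcal L\setminus\{x\}$, take the check $h$ of Lemma \ref{lem:check}. Conditionally on $\mathbf G^{(1)}$, (\ref{eq:ball}) shows that
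\begin{equation}\label{eq:bad}
\Big|\sum_mh_ms(x_m)\Big|\leq2\delta_2
\end{equation}
has probability at most $4\delta_2\Lambda^{c_2}/\gamma_2=4\Lambda^{-A-1}$. So, except with probability $4/\Lambda$, (\ref{eq:bad}) fails for all these patterns.

Now suppose that step 4 accepts $(\tilde x,f)$, for any admissible noise. Then $|f(\tilde x_m)-s(x_m)|\leq2\delta_2$ for all $m$. Since $2\delta_2+\delta_1/\Lambda\leq\delta_1$, we have $\tilde x\in\mathcal L$. If $\tilde x\neq x$, its check annihilates the samples $f(\tilde x_m)$, and (\ref{eq:bad}) follows. This has been excluded, so $\tilde x=x$. The exceptional probabilities add up to $7/\Lambda$.
\end{proof}

\section{Complexity reduction}
\label{sec:fast}

The only expensive part of the method is the enumeration in step 1. It can be shortened if the pattern starts with a segment that is dense at a finer scale.

\begin{theorem}\label{th:2}
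In Theorem \ref{th:1}, assume also that $P\geq\varepsilon N$ and $S_p=G_p/\sqrt P$. Let $\ell_0$ be a given integer with $\log\ell\leq\ell_0\leq\ell$, and suppose that every block of $\ell_0$ consecutive integers in $I_K$ contains at least $(\rho+\varepsilon)\ell_0$ positions. Then the same output is obtained in $N\e^{O(\ell_0)}$ flops with probability $1-O(\e^{-\ell_0})$.

In particular, let each grid sample of such a signal be kept with probability $q\geq\rho+2\varepsilon$, independently of the others and of the signal. For a constant $C'$ and noise $\sigma\leq N^{-C'}$, the pattern is recovered in $N(\log N)^{O(1)}$ flops with probability $1-O(1/\log N)$.
\end{theorem}

Put $\Lambda_0=\e^{\ell_0}$. The modified method enumerates only the subsets of $I_{A\ell_0}$. It extends each one to $I_K$ as in step 2, but with Lemma \ref{lem:pred} at scale $\ell_0$ and with threshold $\Lambda_0^{-2}$. Then it runs steps 2 to 4 unchanged.

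\begin{proof}[Proof of Theorem \ref{th:2}]
The cost is $2^{A\ell_0}O(N\ell^2)=N\e^{O(\ell_0)}$. The previous proof excludes wrong acceptances, so we only need the correct subset to be extended correctly.

Along the true pattern, the extension makes at most $K\leq A\Lambda_0$ decisions, whose weights do not depend on $\mathbf G$. By (\ref{eq:tone}), each noiseless prediction error has mean square at most $\Lambda_0^{-18}$. So all these errors are below $\Lambda_0^{-2}/2$ except with probability $O(1/\Lambda_0)$. The noise changes each comparison by at most $(\Lambda_0^b+1)\sigma\leq\Lambda_0^{-2}/2$.

If $n$ is not a position, the decision also involves $s(n+d)-s(n)$, where $n+d$ is the next position and $1\leq d<\ell$. Let $r=\min\{\lfloor P/2\rfloor,\lfloor N/(2d)\rfloor\}$. Then
\[
|1-\omega^{pd}|+|1-\omega^{(p+r)d}|\geq4rd/N\geq\varepsilon.
\]
Squaring and summing over the $P-r\geq P/2$ pairs in the band gives $\frac1P\sum_p|1-\omega^{pd}|^2\geq\varepsilon^2/8$. By (\ref{eq:ball}), all the differences involved exceed $2\Lambda_0^{-2}$ in modulus except with probability $O(1/\Lambda_0)$. Outside these events, every decision is correct.

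For independent losses and large $N$, take $\ell=\lceil\varepsilon^{-2}\log N\rceil$ and $\ell_0=\lceil\varepsilon^{-2}\log\ell\rceil$. By Hoeffding's inequality, a block of length $k\leq N$ keeps fewer than $(\rho+\varepsilon)k$ samples with probability at most $\e^{-2\varepsilon^2k}$. So the pattern is $\ell$-dense except with probability $1/N$, and then its first position before shifting is below $\ell$. A union bound over the blocks of length $\ell_0$ in $I_{K+\ell}$ shows that the finer condition fails with probability $O(1/\ell)$.
\end{proof}

\section{Proposed method for arbitrary positions}
\label{sec:lll}

Without a margin over the Nyquist rate, Lemma \ref{lem:pred} does not apply. The positions can still be found if the samples are accurate enough.

\begin{theorem}\label{th:3}
There are an absolute constant $C$ and a deterministic method for which the following holds. Let $x$ be any pattern with $M\geq P+2$, and let $s$ follow (\ref{eq:model}) with $\gamma\geq2^{-N}$. With probability at least $1-2^{1-N}$, for every noise of level $\sigma\leq2^{-CN^4}$, the method returns $x$ in $N^{O(1)}$ bit operations.
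\end{theorem}

The method finds the numbers $L_{ik}$ exactly by lattice reduction, and reads the positions from their cross-ratios. The use of lattices follows the idea in \cite{AHSS,HSS}. Here, however, the randomness lies in the signal, and the unknown integers describe an element of a cyclotomic field. We use the LLL algorithm \cite{LLL}: given a basis of an integer lattice of rank $D$, it finds in polynomial time a nonzero vector at most $2^{D/2}$ times as long as the shortest one.

\begin{proof}[Proof of Theorem \ref{th:3}]
Take $B=I_P$ and fix $i\in I_M\setminus B$. Let $d$ be the degree of $\mathbb Q(\omega)$. An integer vector $\mathbf a=(a_{mr})$, with $m\in B\cup\{i\}$ and $r\in I_d$, has $D\leq N^2$ components. It defines
\[
h_m\equiv\sum_ra_{mr}\omega^r,\qquad
\lambda_p\equiv\sum_mh_mz_m^p.
\]
Call $\mathbf a$ a \emph{relation} if all $\lambda_p$ vanish. These $P$ equations determine $h$ up to a factor. So any nonzero relation gives $L_{ik}=-h_k/h_i$ for $k\in B$.

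Vandermonde's formula provides the nonzero solution
\[
h_m=\pm z_m^{-p_1}\prod_{k<k';\ k,k'\neq m}(z_{k'}-z_k),
\]
with indices in $B\cup\{i\}$. Each entry is an integer polynomial in $\omega$ of degree below $N$, whose coefficients have absolute sum at most $2^{N^2}$. Reducing it modulo the cyclotomic polynomial takes at most $N$ steps, each multiplying this sum by at most $2^N$. So there is a nonzero relation with $\|\mathbf a\|_1\leq2^{O(N^2)}$.

Let $W=2^{CN^4}$, and compute Gaussian integers $t_{mr}$ within distance one of $W\omega^ry_m$. They have polynomially many bits except with probability $2^{-N}$, by Markov's inequality. The sum $T(\mathbf a)\equiv\sum a_{mr}t_{mr}$ satisfies
\[
\Big|T(\mathbf a)-W\sum_p\lambda_pS_p\Big|\leq2\|\mathbf a\|_1.
\]
Apply LLL to the lattice of vectors $(\mathbf a,\mathrm{Re}\,T(\mathbf a),\mathrm{Im}\,T(\mathbf a))$. The above relation gives a lattice vector of length $2^{O(N^2)}$. So the output is a nonzero $\mathbf a$ with
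\begin{equation}\label{eq:short}
\|\mathbf a\|_1\leq H,\qquad
\Big|\sum_p\lambda_pS_p\Big|\leq H/W,
\end{equation}
where $H=2^{O(N^2)}$ does not depend on $C$.

Suppose that $\|\mathbf a\|_1\leq H$ and $\mathbf a$ is not a relation. Then some $\lambda_p$ is a nonzero algebraic integer whose conjugates have modulus at most $H$. Their product is a nonzero integer, so $|\lambda_p|\geq H^{-N}$. By (\ref{eq:ball}), this $\mathbf a$ satisfies (\ref{eq:short}) with probability at most $2^{N+1}H^{N+1}/W$. There are at most $N(2H+1)^{N^2}=2^{O(N^4)}$ pairs $(i,\mathbf a)$. So, for large $C$, all LLL outputs are relations except with probability $2^{-N}$. We then know every $L_{ik}$ as an element of $\mathbb Q(\omega)$.

Finally, $z_0=1$ is known, and we try all possible values of $x_1$ and $x_P$. For the correct values, (\ref{eq:cross}) with indices $(i,P;0,1)$ determines $z_i$ for $i>P$. With indices $(P+1,P;k,0)$, it then determines the remaining $z_k$. We accept a trial if it yields a pattern whose matrix (\ref{eq:lag}) equals the computed one. The true pattern passes this test, and by Lemma \ref{lem:rigid} no other does. All this is exact arithmetic in $\mathbb Q(\omega)$ on numbers of polynomial length.
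\end{proof}

\section{Examples}
\label{sec:ex}

\subsection{Jittered sampling}

Divide the grid into cells of a fixed length $g$ dividing $N$, and keep one sample at an arbitrary unknown position in each cell. A block of length $k$ contains at least $k/g-2$ positions. If $\rho\leq1/g-2\varepsilon$, the density condition thus holds at every scale $k\geq2/\varepsilon$. For large $N$, Theorem \ref{th:1} applies with $\ell=\lceil\log N\rceil$. For the signals of Theorem \ref{th:2}, the cost is $N(\log N)^{O(1)}$.

\subsection{A window below the Nyquist rate}

Let $24/\varepsilon^2\leq\ell\leq N/2$, and suppose that some block of length $\ell$ contains at most $(\rho-\varepsilon)\ell$ positions. In Ap.\ \ref{ap:landau} we construct $f\in\V$ with
\begin{equation}\label{eq:landau}
\|f\|\geq1,\quad
\max_m|f(x_m)|\leq(\ell+1)\,\e^{-\lfloor\varepsilon^2\ell/24\rfloor}.
\end{equation}
If $\ell$ is a large enough multiple of $\log N$, then $s$ and $s+f$ cannot be distinguished at a given inverse-polynomial noise level, even with known positions. So the rate $\rho+\varepsilon$ in the density condition cannot be replaced by $\rho-\varepsilon$ if stable interpolation is required.

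\subsection{One redundant sample}

Let $P=2k-1$ and $p_1=1-k$, where $k\geq2$ divides $N$ and $N\geq3k$. For each integer $0<r<N/k$, take the positions congruent to $0$ or $r$ modulo $N/k$. There are $P+1$ of them. The mean of $s$ over either residue class is $S_0$, so the samples satisfy
\[
\sum_m(-1)^ms(x_m)=0.
\]
The sample vectors form a space of dimension $P$, and hence fill this hyperplane for every $r$. Thus each noiseless data vector is compatible with all values of $r$, and $P+2$ cannot be replaced by $P+1$ in Theorem \ref{th:3}.

\section{Conclusions}

For signals with a small Gaussian component, the missing samples problem can be solved in polynomial time without knowing which samples are missing. Logarithmic precision suffices if the Nyquist rate is exceeded by a fixed margin in windows of logarithmic length. The cost is nearly linear for independent losses and wide flat Gaussian spectra. With polynomial precision, $P+2$ samples suffice for any pattern. The results are asymptotic: the exponents in Theorems \ref{th:1} and \ref{th:2} depend on the margin and have not been optimized, and the methods have not been tested numerically.

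\appendices

\section{Proof of (\ref{eq:flat})}
\label{ap:flat}

By translation, take the window to be $I_K$. Let $\alpha$ be the $K$-periodic sequence with $\alpha(0)=0$ and $\alpha(k)=\log|1-\e^{j2\pi k/K}|$ for $0<k<K$. This is the real part of the kernel in \cite{Selva}, and its sum over a period is $\log K$. Write the indicator of $E$ as $|E|/K+u(k)$. Then $|u(k)|\leq1$, and $u$ has zero sum on each block. For $n\in I_K\setminus E$,
\[
\log|\phi(n)|=\frac{|E|}{K}\log K+\sum_{k\in I_K}u(k)\alpha(n-k).
\]

Let $\alpha_1(k)=\log\max\{|1-\e^{j2\pi k/K}|,1/A\}$. Its total variation over a period is at most $2\log(2A)$. On each block we may subtract a constant from $\alpha_1(n-k)$ without changing its sum against $u$. Therefore
\[
\Big|\sum_ku(k)\alpha_1(n-k)\Big|\leq2\ell\log(2A).
\]
The difference $\alpha-\alpha_1$ equals $\log A$ at zero. For $1\leq|k|\leq K/2$, its modulus is at most $\max\{0,\log(\ell/|k|)\}$. So its absolute sum over a period is at most $\log A+2\log(\ell^\ell/\ell!)\leq\log A+2\ell$. Since $A\geq3$ and $K\leq A^\ell$,
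\begin{align*}
\big|\log|\phi(n)|\big|
&\leq\log K+2\ell\log(2A)+\log A+2\ell\\
&\leq8\ell\log A.
\end{align*}

\section{Proof of (\ref{eq:landau})}
\label{ap:landau}

We count dimensions, in the manner of Landau \cite{Landau}. Let $D_R(t)=\frac1R\sum_{i=0}^{R-1}\e^{j2\pi it/N}$. We have $|D_R(t)|\leq\min\{1,N/(2R|t|)\}$ for $|t|\leq N/2$. Set
\[
r=\Big\lfloor\frac{\varepsilon^2\ell}{24}\Big\rfloor,\quad
R_1=\Big\lceil\frac{\varepsilon N}{4r}\Big\rceil,\quad
R=P-\Big\lfloor\frac{\varepsilon N}{4}\Big\rfloor.
\]
Then $|D_{R_1}(t)|\leq1/3$ for $\varepsilon\ell/4\leq|t|\leq N/2$.

Take the interval of length $(1-\varepsilon/2)\ell$ centered in the block. Starting at its left end, place points $t_k$ in it with spacing $N/R$. Their number is at most $\ell+1$, and it exceeds $(1-\varepsilon/2)(\rho-\varepsilon/4)\ell>(\rho-\varepsilon)\ell$. The signal
\[
f(t)=\e^{j2\pi p_1t/N}\sum_kc_kD_R(t-t_k)D_{R_1}(t-t_k)^r
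\]
belongs to $\V$, and $|f(t_k)|=|c_k|$. There are more coefficients than positions in the block. So we can make $f$ vanish at those positions with $\max_k|c_k|=1$, which gives $\|f\|\geq1$. Modulo $N$, every other position is at distance at least $\varepsilon\ell/4$ from all the $t_k$. There $|f|\leq(\ell+1)3^{-r}$, which proves (\ref{eq:landau}).

\end{document}
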